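# Minimal linear filters for closed quantum systems under intermittent binary measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact reduction of a quantum filter yields a minimal linear model, and a completely positive model on the algebra that the linear one generates. We determine how far apart the two can be for a finite-dimensional system that evolves unitarily and undergoes two-outcome projective measurements, skipped with positive probability. The models must reproduce the distribution of the measurement record for every initial state. After a splitting into blocks and tensor factors, the linear filter is fixed by the symmetries of the tenfold way, except in two free-fermion families, where we find it in closed form. It follows that a linear filter of dimension $q$ generates an algebra of dimension at most $2^{q-1}$. This bound is attained by a transverse-field Ising chain and fails for measurements with three outcomes.

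## I. Introduction

The cost of running a quantum filter depends on how many variables it propagates. Grigoletto and Ticozzi [1], extending the classical theory of [2], reduce this number in two steps. They first restrict the filter to its observable space, which gives a minimal linear model. They then enlarge that space to an algebra, which restores complete positivity. Their main example is an Ising chain whose last spin is measured at random times. Both models are small there, because the observables spread over only four spins.

We ask which systems of this type have a linear filter much smaller than the algebra, and how large the gap can be. No structure is assumed on the unitary dynamics. The assumptions are that each measurement is projective with two outcomes, and that it can be skipped.

The answer is a short list (Theorem 1). On each indecomposable factor, either the record reveals every observable that time-reversal and chiral symmetries allow, or the factor consists of free fermions of one of two kinds. Only one of these, a pair of Majorana registers probed by a joint parity, allows the ratio of the two dimensions to exceed $2+\log_2 n$ on a factor of dimension $n$. The list also gives the sharp bound of the abstract (Theorem 2).

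The observable space can be computed numerically for a given model, in discrete [1] or continuous time [3]. A closed form is known for stabilizer codes with one Pauli control [4], and finite filters for a single bosonic mode are classified in [5]. Observability under repeated measurements is studied in [6], [7]. We are not aware of an earlier classification for arbitrary unitary dynamics.

Our approach uses a version of the estimation Lie algebra [8]. Its key input is the list of representations in which a Lie algebra element has two eigenvalues, due to Satake, Deligne and Serre [9]–[11]. The real forms that we meet belong to the graded ones of [12]. The tenfold way [13] has been used to classify monitored fermions [14], [15], whereas here fermions are a conclusion. A related dichotomy for Lie algebras generated by Pauli strings is proved in [16].

Section II defines the models. Section III classifies the linear filters, and Section IV compares them with the quantum ones. Section V treats two spin chains.

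## II. Model and problem definition

### A. Dynamics of interest

Let $\mathcal H\simeq\mathbb C^n$, and let $\mathfrak B(\mathcal H)$ carry the Hilbert–Schmidt inner product. A *binary observable* is a Hermitian operator $Z$ with $Z^2=\mathbb 1$.

**Definition 1.** Let $U$ be unitary and $\mathcal E=U\cdot U^\dagger$. Let $Z_1,\dots,Z_s$ be binary observables, with $\Pi_{\ell,\pm}=(\mathbb 1\pm Z_\ell)/2$. Let $p_0,\dots,p_s>0$ sum to one. The associated *binary conditional evolution* (binary CE) is the repeated application of the instrument
$$\mathcal M_0=p_0\,\mathcal E,\qquad \mathcal M_{\ell,\pm}(\rho)=p_\ell\,\mathcal E(\Pi_{\ell,\pm}\,\rho\,\Pi_{\ell,\pm}).$$

The outcome $0$ means that the measurement was skipped. The Ising chain of [1] with $0<p<1$ is a binary CE with $s=1$.

### B. Linear and quantum reductions

Fix output observables $\{O_j\}\ni\mathbb 1$. The observable space $\mathscr N^\perp$ is the smallest subspace that contains them and is invariant under the adjoints of the instrument maps. By [1], $\dim\mathscr N^\perp$ is the least dimension of a linear model reproducing the outputs for all records and initial states. Moreover, $\mathrm{alg}(\mathscr N^\perp)$ carries an exact completely positive (CP) model.

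**Definition 2.** The *record space* $\mathscr V$ is the observable space of the single output $\mathbb 1$. We write $q=\dim\mathscr V$ and $\mathscr A=\mathrm{alg}(\mathscr V)$.

Thus $\mathscr V$ is spanned by the effects of the finite records, and it lies in $\mathscr N^\perp$ for every choice of outputs.

**Problem 1.** Find all record spaces of binary CEs, and the largest value of $\dim\mathscr A$ for a given $q$.

## III. Observability and linear reduction

### A. A Lie algebra acting on observables

Write $X(t)=U^{-t}XU^t$ and $\mathcal Z=\{Z_\ell(t):1\le\ell\le s,\ t\in\mathbb Z\}$. Let $\mathfrak g$ be the *real* Lie algebra generated by $\mathcal Z$. It is closed under $\dagger$, and it acts on $\mathfrak B(\mathcal H)\simeq\mathcal H\otimes\overline{\mathcal H}$ by
$$G\cdot X=GX+XG^\dagger .$$
The adjoint of the action of $G$ is the action of $G^\dagger$. Orthogonal complements of submodules are therefore submodules. All submodules are complex subspaces.

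**Lemma 1.** *The space $\mathscr N^\perp$ is the $\mathfrak g$-module generated by the operators $O_j(t)$, $t\in\mathbb Z$. In particular, $\mathscr V$ is generated by $\mathbb 1$, and $\mathscr A=\mathrm{alg}(\mathcal Z)$.*

*Proof.* Since $p_0>0$, a subspace invariant under the adjoint instrument is invariant under $\mathcal E^\dagger$. By finite dimension it is also invariant under the inverse of $\mathcal E^\dagger$. The remaining conditions then amount to invariance under the maps $\Pi_{\ell,\pm}\cdot\Pi_{\ell,\pm}$.

For a binary observable $Z$ with projections $\Pi_\pm$,
$$Z\cdot X=2(\Pi_+X\Pi_+-\Pi_-X\Pi_-),\qquad \mathcal P_Z(X):=\tfrac14 Z\cdot(Z\cdot X)=\Pi_+X\Pi_++\Pi_-X\Pi_- .$$
So these conditions are equivalent to invariance under the action of each $Z_\ell$. Conjugating by powers of $U$ gives invariance under all of $\mathcal Z$. Conversely, the module generated by the $O_j(t)$ is $\mathcal E^\dagger$-invariant, because $\mathcal E^\dagger$ permutes $\mathcal Z$. Finally, $\mathcal Z\subset\mathscr V\subset\mathrm{alg}(\mathcal Z)$. ∎

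From now on $\mathcal Z$ may be any family of binary observables, with $\mathscr V$ the module generated by $\mathbb 1$.

*Remark 1.* Theorems 1 and 2 therefore also cover homodyne monitoring of binary observables under a Hamiltonian $H$. Indeed, by [3, Prop. 1] and the identity $ZXZ=2\mathcal P_Z(X)-X$, the observable space is then defined by invariance under $[H,\cdot\,]$ and the actions of the $Z_\ell$. One takes $\mathcal Z=\{e^{iHt}Z_\ell e^{-iHt}:t\in\mathbb R\}$.

We call $\mathcal Z$ *irreducible* if $\mathrm{alg}(\mathcal Z)=\mathfrak B(\mathcal H)$.

**Lemma 2.** *If $\mathcal Z$ is irreducible, then $\mathscr V$ is an irreducible module. The common fixed points of the maps $\mathcal P_Z$ are the multiples of $\mathbb 1$.*

*Proof.* The fixed points of $\mathcal P_Z$ are the operators commuting with $Z$, which gives the second claim. The orthogonal projection onto a submodule commutes with every $\mathcal P_Z$, so it sends $\mathbb 1$ to a multiple of $\mathbb 1$. Hence a submodule either contains $\mathbb 1$ or is orthogonal to it. It then contains $\mathscr V$ or is orthogonal to $\mathscr V$. ∎

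### B. Blocks and prime factors

**Definition 3.** A family $\mathcal Z$ is *prime* if it is irreducible, $n\ge2$, and its non-scalar elements cannot be split into two nonempty sets that commute with each other.

For an irreducible family, let $Z^\circ$ be the traceless part of $Z$. Let $\mathfrak g^\circ$ and $\mathfrak s$ be the real and the complex Lie algebra generated by the $Z^\circ$. The algebras $\mathfrak g$ and $\mathfrak g^\circ$ have the same submodules.

In general, write $\mathscr A\simeq\bigoplus_\beta\mathfrak B(\mathcal H_\beta)$. The image $\mathcal Z_\beta$ of $\mathcal Z$ in each block is irreducible, and we denote its record space by $\mathscr V_\beta$. Two blocks are *equivalent* if their maximally mixed states agree on $\mathscr V$, that is, if they produce the same record distribution.

**Proposition 1.**

1. *Each block factors as $\mathcal H_\beta=\bigotimes_i\mathcal H_{\beta i}$, with every non-scalar element of $\mathcal Z_\beta$ acting on one factor. The families on the factors are prime, and $\mathscr V_\beta=\bigotimes_i\mathscr V_{\beta i}$. The product is empty for a one-dimensional block.*
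2. *For a prime family, $\mathfrak s$ is simple.*
3. *Two blocks are equivalent if and only if their record spaces are isomorphic $\mathfrak g$-modules. With one block chosen from each class,*
$$q=\sum_{[\beta]}\ \prod_i\dim\mathscr V_{\beta i}. \tag{1}$$

*Proof.* Work in one block. Since $\mathfrak s$ is closed under $\dagger$, it is the complexification of the compact algebra $\mathfrak u=\{G\in\mathfrak s:G^\dagger=-G\}$. Its center consists of traceless scalars, so it is zero. Thus $\mathfrak s$ is a sum of simple ideals $\mathfrak s_i$, each closed under $\dagger$, and the block is a tensor product of irreducible $\mathfrak s_i$-modules.

The components of $Z^\circ$ in these ideals are Hermitian and traceless. The spectrum of $Z^\circ$ is the sum of their spectra, so two nonzero components would give at least three eigenvalues. Each nonzero $Z^\circ$ therefore lies in one ideal. Those lying in $\mathfrak s_i$ generate it, and by simplicity they cannot be split into two commuting sets. This proves 1) and 2).

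For 3), normalize the inner product on each block so that $\mathbb 1$ has norm one. The maximally mixed state of a block gives the function $D\mapsto\langle\mathbb 1,D\cdot\mathbb 1\rangle$ on the algebra generated by the actions of $\mathcal Z$. This function determines the pair $(\mathscr V_\beta,\mathbb 1)$ up to isomorphism, because $\langle D\cdot\mathbb 1,D'\cdot\mathbb 1\rangle=\langle\mathbb 1,D^\dagger D'\cdot\mathbb 1\rangle$. Conversely, by Schur's lemma and Lemma 2, an isomorphism $\mathscr V_\beta\to\mathscr V_{\beta'}$ can be rescaled to a unitary sending $\mathbb 1$ to $\mathbb 1$. The two functions then agree.

Within a class, $\mathbb 1$ thus generates one diagonal copy of $\mathscr V_\beta$. Different classes give non-isomorphic irreducible modules, so $\mathscr V$ is the direct sum of these copies. ∎

### C. Classification of the prime families

We use the following known result, together with standard facts on the classical Lie algebras [17].

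**Proposition 2** ([9]; [10, §1.3]; [11, §3]). *Let $\mathfrak s$ be a complex simple Lie algebra and $\mathcal H$ an irreducible module. Suppose that a semisimple $h\in\mathfrak s$ has exactly two eigenvalues on $\mathcal H$. Then one of the following holds.*

- *$\mathfrak s=\mathfrak{sl}_m$, $m\ge2$. Either $\mathcal H$ is $\mathbb C^m$ or its dual, or $\mathcal H=\Lambda^r\mathbb C^m$ and $h$ has an eigenvalue of multiplicity $m-1$ on $\mathbb C^m$.*
- *$\mathfrak s=\mathfrak{sp}_m$, $m\ge4$, and $\mathcal H=\mathbb C^m$.*
- *$\mathfrak s=\mathfrak{so}_m$, $m\ge7$, $m\ne8$. Either $m$ is even and $\mathcal H=\mathbb C^m$, or $\mathcal H$ is a spin or half-spin module and $h$ has rank two on $\mathbb C^m$.*
- *$\mathfrak s=\mathfrak{so}_8$. The element $h$ has rank two on exactly one of the three irreducible modules of dimension eight, and $\mathcal H$ is one of the other two.*

To check the list, scale $h$ so that its eigenvalues differ by one. Then $h$ is conjugate to a minuscule coweight, and the highest weight $\lambda$ satisfies $\langle\lambda-w_0\lambda,h\rangle=1$.

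Two kinds of symmetry restrict a prime family. A *time reversal* is an antiunitary $T$ commuting with $\mathcal Z$. A *chiral symmetry* is a unitary $\Gamma$ anticommuting with its non-scalar elements. Let $\mathscr W$ be the space of all $X$ such that
$$TX^\dagger T^{-1}=X\quad\text{and}\quad\mathrm{tr}(\Gamma X)=0$$
for every such $T$ and $\Gamma$. Each condition holds for $\mathbb 1$ and is preserved by the action of $\mathcal Z$. Hence $\mathscr V\subseteq\mathscr W$.

For the fermionic cases, let $\nu_w$ be the occupation number of the mode $w$. Let $\gamma_1,\dots,\gamma_a,\eta_1,\dots,\eta_b$ be mutually anticommuting binary observables. Put $\gamma(u)=\sum u_k\gamma_k$ and $\gamma_I=\prod_{k\in I}\gamma_k$, and likewise for $\eta$.

**Theorem 1.** *Let $\mathcal Z$ be prime. Up to unitary equivalence, at least one of the following holds.*

**I. Symmetry-limited type.** *$\mathscr V=\mathscr W$, and*
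$$q\in\Big\{n^2,\ n^2-1,\ \tfrac{n(n\pm1)}2,\ \tfrac{n(n\pm1)}2-1\Big\}.$$

**II. Slater type.** *$\mathcal H=\Lambda^r\mathbb C^m$ with $2\le r\le m/2$. Every non-scalar $Z$ equals $\pm(2\nu_w-\mathbb 1)$ for a real unit vector $w$. The space $\mathscr V$ is spanned by the projections onto real Slater determinants, and $q$ is the Narayana number*
$$q=\frac1{m+1}\binom{m+1}{r}\binom{m+1}{r+1}. \tag{2}$$

**III. Majorana type.** *There are $a,b\ge1$ with $m=a+b\ge7$ such that $\mathcal H$ is an irreducible module of the even algebra of the $\gamma$'s and $\eta$'s, so $n=2^{\lfloor(m-1)/2\rfloor}$. Every non-scalar $Z$ equals $i\gamma(u)\eta(v)$ for real unit vectors $u,v$. Moreover,*
$$\mathscr V=\mathrm{span}\{\gamma_I\eta_J:|I|=|J|\},$$
*with $q=\binom ma$ if $a\ne b$, and $q=\frac12\binom ma$ if $a=b$.*

*Proof.* Scalar elements play no role, and we discard them. The intersection $\mathfrak g^\circ\cap i\mathfrak g^\circ$ is an ideal of the simple algebra $\mathfrak s$. So either $\mathfrak g^\circ=\mathfrak s$, or $\mathfrak g^\circ$ is a real form of $\mathfrak s$.

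In the first case, $\mathscr V$ is invariant under the actions of both $Z^\circ$ and $iZ^\circ$. It is then invariant under left multiplication by $Z$. Hence $\mathscr V=\mathfrak B(\mathcal H)$, which is type I.

In the second case, let $\sigma$ be the conjugation of $\mathfrak s$ fixing $\mathfrak g^\circ$, and set $\theta(G)=-\sigma(G)^\dagger$. This is a complex-linear involutive automorphism that preserves $\mathfrak u$, and
$$\theta(Z^\circ)=-Z^\circ\qquad(Z\in\mathcal Z). \tag{3}$$
The action of $\mathfrak g^\circ$ extends complex-linearly to $\mathfrak s$ as $G\cdot X=GX-X\theta(G)$.

Recall that automorphisms of $\mathfrak{su}(m)$ are conjugations by unitaries or antiunitaries. Those of compact symplectic algebras are inner. Those of $\mathfrak{so}(m)$ are conjugations by $O(m)$, provided for $m=8$ that they fix the class of the vector module. We now go through Proposition 2 with $h=Z^\circ$.

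*(a) Defining modules.* Suppose that $\mathcal H$ is the defining module of $\mathfrak{sl}_n$, $\mathfrak{sp}_n$ or $\mathfrak{so}_n$. For $\mathfrak{so}_8$, suppose also that $\theta$ fixes its class. On $\mathfrak u$, the map $\theta$ is conjugation by an operator $W$ on $\mathcal H$, which can be taken unitary unless $\mathfrak s=\mathfrak{sl}_n$.

Apply (3) to $iZ^\circ\in\mathfrak u$. If $W$ is antiunitary, it is a time reversal. If $W$ is unitary, then $Z^\circ$ has a symmetric spectrum, so $Z=Z^\circ$ and $W$ is a chiral symmetry $\Gamma$. Since $\mathscr V\subseteq\mathscr W$, it suffices to place $\mathscr W$ inside an irreducible module.

If $\mathfrak s=\mathfrak{sl}_n$ and $W=\Gamma$, then $(G\cdot X)\Gamma=[G,X\Gamma]$. The condition $\mathrm{tr}(\Gamma X)=0$ therefore defines the adjoint module, and $q=n^2-1$.

In all other cases there is a time reversal $T$. For $\mathfrak{sl}_n$ it is $W$. For $\mathfrak{sp}_n$ and $\mathfrak{so}_n$, an antiunitary $C$ commutes with $\mathfrak u$ and so anticommutes with $\mathcal Z$; take $T=\Gamma C$. By irreducibility, $T^2=\epsilon\mathbb 1$ with $\epsilon=\pm1$.

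Since $T$ commutes with $\mathfrak g^\circ$, the map $x\otimes y\mapsto|x\rangle\langle Ty|$ is a module isomorphism $\mathcal H\otimes\mathcal H\to\mathfrak B(\mathcal H)$. Under it, $X\mapsto TX^\dagger T^{-1}$ becomes $\epsilon$ times the flip. So $\mathscr W$ lies in $\mathrm{Sym}^2\mathcal H$ or in $\Lambda^2\mathcal H$, of dimension $n(n+\epsilon)/2$.

This module is irreducible, except for $\mathrm{Sym}^2$ of $\mathfrak{so}_n$ and $\Lambda^2$ of $\mathfrak{sp}_n$. These two are the sum of an irreducible module and the invariant line of $\mathfrak B(\mathcal H)$. That line is spanned by $\Gamma^\dagger$, and $\mathscr W$ is orthogonal to it. This gives type I.

*(b) Exterior powers.* Let $\mathcal H=\Lambda^r\mathbb C^m$. After dualizing if necessary, $2\le r\le m/2$. Choose the inner product on $\mathbb C^m$ so that $\mathfrak u=\mathfrak{su}(m)$. Each $Z^\circ$ acts on $\mathbb C^m$ as $\pm2(ww^\dagger-\mathbb 1/m)$ for a unit vector $w$, so $Z=\pm(2\nu_w-\mathbb 1)$.

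This one-particle operator does not have a symmetric spectrum. By (3), $\theta$ is therefore implemented on $\mathbb C^m$ by an antiunitary $W$ that preserves every line $\mathbb Cw$. The operator $W^2$ is scalar, and it equals one on such a line. So $W$ is a real structure for which all the $w$ can be chosen real. The real form $\mathfrak g^\circ$ is contained in $\mathfrak{sl}_m(\mathbb R)$, and hence equal to it.

It follows that $\mathscr V$ contains $\Lambda^r(AA^{\mathsf T})$ for all $A\in SL_m(\mathbb R)$. Rescaling and letting $r$ singular values of $A$ dominate, we obtain the projection onto any real Slater determinant. These projections span a submodule, and one of them is a highest weight vector of weight $2\omega_r$. By Lemma 2, $\mathscr V$ is the irreducible module with this highest weight. Weyl's dimension formula gives (2). This computation of $\mathscr V$ holds for every $0\le r\le m$ once $\mathfrak{sl}_m(\mathbb R)$ acts.

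*(c) Spin modules.* We first treat the remaining case of $\mathfrak{so}_8$, in which $\theta$ moves the class of $\mathcal H$. Then $\theta$ fixes exactly one of the three modules of dimension eight. By (3), it fixes the one on which a given $Z^\circ$ has rank two. That module is thus the same for all $Z$, and we take it as the vector module.

In all remaining cases, then, $\mathfrak u=\mathfrak{so}(m)$ and $\theta$ is conjugation by some $W\in O(m)$ with $W^2=\pm\mathbb 1$. Each $iZ^\circ$ generates the rotations of one plane. By (3), $W$ preserves that plane and reverses its orientation, so it acts there as a reflection. Hence $W^2=\mathbb 1$, and the plane is spanned by unit vectors $u$ and $v$ from the two eigenspaces of $W$. Call the dimensions of these eigenspaces $a$ and $b$.

In the spin module, $Z=i\gamma(u)\eta(v)$ after a choice of sign for $u$. The real form $\mathfrak g^\circ$ lies in the real span $\mathfrak{so}(a,b)$ of the $\gamma_k\gamma_{k'}$, $\eta_l\eta_{l'}$ and $i\gamma_k\eta_l$, where $k\ne k'$ and $l\ne l'$. It is therefore equal to that span.

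The anticommutation relations give
$$(i\gamma_k\eta_l)\cdot\gamma_I\eta_J=\begin{cases}\pm2i\,\gamma_{I\triangle\{k\}}\,\eta_{J\triangle\{l\}}&\text{if }(k\in I\iff l\in J),\\0&\text{otherwise.}\end{cases} \tag{4}$$
These moves preserve $|I|-|J|$, and they connect any two monomials with the same value of it. So each monomial with $|I|-|J|=d$ generates
$$\mathscr C_d=\mathrm{span}\{\gamma_I\eta_J:|I|-|J|=d\},$$
which is spanned by $\binom m{a-d}$ monomials. In particular, $\mathscr V=\mathscr C_0$.

For odd $m$, the even monomials are linearly independent on $\mathcal H$. For even $m$, the only relations make each monomial proportional to its complement. The complement of a monomial with $d=0$ has $d=a-b$. This gives the stated value of $q$. ∎

Together with (1), this determines the record space of every binary CE.

**Corollary 1.** *If a prime family is not of Majorana type, then $n^2/q\le2+\log_2n$.*

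*Proof.* In type II, $n^2/q=(r+1)(m-r+1)/(m+1)\le r+1$, and $n\ge2^r$. In type I, $n^2/q\le16/5$ for $n\ge4$. For $n=2$ and $n=3$, the proof above gives $q\ge3$ and $q\ge6$ respectively. ∎

**Corollary 2.** *If $\mathcal Z$ is irreducible, then $\mathfrak B(\mathcal H)$ is a sum of pairwise non-isomorphic irreducible modules. For arbitrary outputs, $\mathscr N^\perp$ is the sum of those that are not orthogonal to all the $O_j(t)$.*

*Proof.* By Proposition 1 and Lemma 1, it suffices to prove the first claim for a prime family. If $\mathfrak g^\circ=\mathfrak s$, then $\mathfrak B(\mathcal H)$ is irreducible. Otherwise it is the tensor product of two irreducible $\mathfrak s$-modules. Multiplicities in such a product are bounded by the weight multiplicities of either factor. These equal one for all modules in Proposition 2. ∎

## IV. Quantum model reduction

### A. A sharp bound on the algebra

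**Theorem 2.** *Every binary CE satisfies $\dim\mathscr A\le2^{q-1}$. Equality is attained for every $q\ge1$.*

*Proof.* By (1), only one block per class contributes to $q$. We must therefore count the blocks in a class.

*Step 1: reduction to prime factors.* Equivalent blocks are related by a module isomorphism fixing $\mathbb 1$. Since $Z\cdot\mathbb 1=2Z$, the same elements of $\mathcal Z$ are scalar on both blocks, with the same values.

Two elements $Z,Z'$ commute on a block exactly when their actions on its record space commute. Indeed, the traceless anti-Hermitian operator $[Z,Z']$ acts by commutators, and the record space generates the block. Equivalent blocks therefore have corresponding prime factors, with isomorphic record spaces.

For a prime factor, $\mathfrak g^\circ$ is simple and acts faithfully on the record space. There $Z^\circ$ acts as the traceless part of the action of $Z$. So the module determines $\mathfrak g^\circ$ and its elements $Z^\circ$. The corresponding factor of an equivalent block is thus another irreducible representation $\mathcal H'$ of $\mathfrak g^\circ$. This representation determines the factor up to unitary equivalence, since $Z$ is the only translate of $Z^\circ$ with eigenvalues $\pm1$.

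*Step 2: there are at most two choices of $\mathcal H'$, of equal dimension.* If $\mathfrak g^\circ$ is complex, the record space $\mathcal H\otimes\overline{\mathcal H}$ is an outer tensor product for the two ideals of $\mathfrak g^\circ\otimes\mathbb C$. Hence $\mathcal H'$ is $\mathcal H$ or $\overline{\mathcal H}$.

If $\mathfrak g^\circ$ is a real form, apply Proposition 2 to a fixed $Z^\circ$. It leaves at most two modules, of equal dimension. It leaves only one for $\mathfrak{sl}_2$, for $\mathfrak{sp}_m$, and for $\mathfrak{so}_m$ with $m$ odd. The only exception arises when some $\Lambda^r\mathbb C^m$ with $2\le r\le m-2$ is among the choices. Then part (b) above shows that $\mathfrak g^\circ=\mathfrak{sl}_m(\mathbb R)$. The highest weight $2\omega_r$ of the record space determines $r$, so there is only one choice.

*Step 3: the bound for a prime factor.* Let $\mu\le2$ be the number of choices. We claim that $\mu n^2\le2^{q-1}$.

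In type III, $\mu n^2\le2^{m-1}$ and $q\ge m$. Otherwise it suffices to show $q\ge2n$, because $2n^2\le2^{2n-1}$. In type II, $q\ge n^2/(r+1)$ and $n\ge\binom{2r}r\ge2(r+1)$, as required. In type I, the values found in the proof of Theorem 1 satisfy $q\ge2n$, with three exceptions:

- $(n,q)=(2,3)$, where $\mathfrak g^\circ$ is a real form of $\mathfrak{sl}_2$ and $\mu=1$;
- $(n,q)=(4,5)$, where $\mathfrak g^\circ$ is a real form of $\mathfrak{sp}_4$ and $\mu=1$;
- $(n,q)=(4,6)$, where $\mu n^2\le32$.

The claim holds in each of them.

*Step 4: assembly.* A class whose prime factors have record dimensions $q_i$ contributes at most
$$\prod_i2^{q_i-1}\le2^{\prod_iq_i-1}$$
to $\dim\mathscr A$. Now sum over classes, using (1) and $2^{x-1}+2^{y-1}\le2^{x+y-1}$ for $x,y\ge1$.

For equality with $q\ge2$, take $U=\mathbb 1$ and $q-1$ anticommuting binary observables in a faithful representation of their Clifford algebra. Then $\mathscr V$ is spanned by them and $\mathbb 1$. For $q=1$, take $Z_1=\mathbb 1$. ∎

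*Remark 2.* The restriction to two outcomes is essential. Take $U=\mathbb 1$ and two projective measurements $\{P_x\}$, $\{Q_y\}$ with $d$ outcomes, each a direct sum over blocks on which the two form mutually unbiased bases (compare [18]). Then $P_xQ_yP_x=P_x/d$ and $Q_yP_xQ_y=Q_y/d$. The record space is spanned by the $P_x$ and $Q_y$, so $q\le2d-1$. Blocks with different values of $\mathrm{tr}(P_1Q_1P_2Q_2)$ are not unitarily equivalent.

For $d=3$, the Fourier matrix and its conjugate give $\dim\mathscr A=18>2^4$. For $d=4$, use the Hadamard matrices with rows
$$(1,1,1,1),\quad(1,z,-1,-z),\quad(1,-1,1,-1),\quad(1,-z,-1,z),\qquad|z|=1.$$
Any $L$ distinct values of $z$ give $q\le7$ and $\dim\mathscr A=16L$, so no bound in terms of $q$ exists.

### B. Optimality of the algebra

The gap would matter little if a different construction gave a smaller quantum model. We exclude this when the choice of measurement is an external input and the initial state is encoded by a channel.

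**Proposition 3.** *Consider an instrument $\{\check{\mathcal M}_0,\check{\mathcal M}_{\ell,\pm}\}$ on a finite-dimensional $*$-algebra $\mathscr B$. Assume that $\check{\mathcal M}_0/p_0$ and each $(\check{\mathcal M}_{\ell,+}+\check{\mathcal M}_{\ell,-})/p_\ell$ preserve the trace. Assume also that, for some CP and trace-preserving map $\Phi$ and every $\rho$, the state $\Phi(\rho)$ produces the same record distribution as $\rho$ does in the binary CE. Then a $*$-subalgebra of $\mathscr B$ maps homomorphically onto $\mathscr A$. In particular, $\dim\mathscr B\ge\dim\mathscr A$.*

*Proof.* For $t\ge0$, the operator
$$Y=p_0^{-t}p_\ell^{-1}\,(\check{\mathcal M}_0^\dagger)^t\big(\check{\mathcal M}_{\ell,+}^\dagger(\mathbb 1)-\check{\mathcal M}_{\ell,-}^\dagger(\mathbb 1)\big)$$
is a Hermitian contraction. Comparing the records that consist of $t$ skips followed by $(\ell,\pm)$ gives $\Phi^\dagger(Y)=Z_\ell(t)$. By the Schwarz inequality,
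$$\mathbb 1=\Phi^\dagger(Y)^2\le\Phi^\dagger(Y^2)\le\mathbb 1 .$$
So $Y$ lies in the multiplicative domain of $\Phi^\dagger$, a $*$-algebra on which $\Phi^\dagger$ is a homomorphism [19]. The operators $Z_\ell(t)$ with $t\ge0$ have the same span as $\mathcal Z$, so they generate $\mathscr A$. ∎

The reduced model of [1] satisfies these hypotheses, so it is optimal in this class.

*Remark 3.* The hypothesis on the probabilities cannot be dropped. For $U=\mathbb 1$ and $s$ anticommuting observables, an encoder can draw in advance which observable will be measured first, and measure it. A classical chain with $2s$ states, storing the next label and outcome, then generates the record.

## V. Applications

### A. Ising chain in a transverse field

We add fields to the chain of [1]. Let $U=e^{-iH}$ with
$$H=\sum_{l=1}^{N-1}\delta_l\,\sigma_x^{(l)}\sigma_x^{(l+1)}+\sum_{l=1}^Nh_l\,\sigma_z^{(l)},$$
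and measure $Z=\sigma_z^{(j)}$ with skip probability $0<p_0<1$.

**Proposition 4.** *The following hold for almost every choice of the unconstrained parameters.*

1. *If $h_j=0$, then $q=\binom{2N}{2j-1}$ and $\dim\mathscr A=2^{2N-1}$.*
2. *If $h_j=0$, $j\ge2$, and the outputs are $\mathbb 1$ and the Pauli operators of the first spin, then*
$$\dim\mathscr N^\perp=\binom{2N}{2j-1}+\binom{2N}{2j-2}+\binom{2N}{2j-3},$$
*while $\mathrm{alg}(\mathscr N^\perp)=\mathfrak B(\mathcal H)$.*
3. *If $j=N\ge3$ and $h_N$ is unconstrained, then $q=2^{2N-1}$.*

*Proof.* Use Jordan–Wigner operators $c_1,\dots,c_{2N}$, with
$$\sigma_z^{(l)}=-ic_{2l-1}c_{2l},\qquad\sigma_x^{(l)}\sigma_x^{(l+1)}=-ic_{2l}c_{2l+1}.$$
The dynamics rotates them by $e^K$. Here $K$ is antisymmetric and tridiagonal, with entries $\pm2h_1,\pm2\delta_1,\pm2h_2,\dots$ next to the diagonal. When all such entries are nonzero, a matrix of this form has simple spectrum, and its eigenvectors have nonzero first and last components.

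1) If $h_j=0$, then $K=K_\gamma\oplus K_\eta$, with sizes $a=2j-1$ and $b=2N-a$, and $Z=-i\gamma_a\eta_1$. The discriminant of $e^{K_\gamma}\otimes e^{K_\eta}$ is analytic in the parameters. It is nonzero when $K_\gamma$ is small and $K_\eta$ is much smaller, hence nonzero almost everywhere. The tensor product of the two end vectors is then cyclic, so $\mathcal Z$ spans all the $i\gamma_k\eta_l$. These generate the even algebra, and (4) gives $\mathscr V=\mathscr C_0$.

2) The outputs are $\mathbb 1,\gamma_1,\gamma_2,-i\gamma_1\gamma_2$, and the dynamics preserves each $\mathscr C_d$. By (4), $\mathscr N^\perp=\mathscr C_0\oplus\mathscr C_1\oplus\mathscr C_2$. The even algebra and $\gamma_1$ generate $\mathfrak B(\mathcal H)$.

3) Let $E_k$ be the invariant planes of $K$, with frequencies $\omega_k$. The numbers $e^{i(\pm\omega_k\pm\omega_l)}$, $k<l$, are distinct and different from one for almost all parameters. This follows by analyticity from the case in which all $\delta_l$ vanish.

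The observable $Z$ corresponds to a multiple of the bivector $e\wedge Ke$, where $e$ is the last basis vector. This bivector has a nonzero component along the wedge product of any two distinct eigenvectors of $K$. Writing $c(x)=\sum x_kc_k$, the real span of $\mathcal Z$ therefore contains $ic(x)c(y)$ whenever $x$ and $y$ lie in different planes $E_k$. Commutators through a third plane show that $c(x)c(y)\in\mathfrak g$ as well. So $\mathscr V$ is invariant under left multiplication by these operators, and it is the whole even algebra. ∎

When the last spin is monitored and carries no field, $q=2N$ and Theorem 2 holds with equality. The state of the first spin can then be filtered exactly with $O(N^3)$ variables, although the algebraic method gives no reduction for this task. A generic field on the monitored spin raises $q$ from $2N$ to $2^{2N-1}$.

### B. XX chain

Let $H=\sum_l\delta_l(\sigma_x^{(l)}\sigma_x^{(l+1)}+\sigma_y^{(l)}\sigma_y^{(l+1)})$, and measure $\sigma_z^{(N)}$ with $0<p_0<1$.

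**Proposition 5.** *For almost all couplings, $\dim\mathscr A=\binom{2N}N$, and $q$ is the Catalan number $\frac1{N+2}\binom{2N+2}{N+1}$.*

*Proof.* Apply the Jordan–Wigner transformation and multiply the $l$-th mode by $i^l$. The one-particle evolution becomes $e^K$, with $K$ real, antisymmetric and tridiagonal. Thus $Z(t)=\pm(2\nu_{w_t}-\mathbb 1)$ with real vectors $w_t=e^{tK}w_0$. For almost all couplings, $w_0,\dots,w_{N-1}$ is a basis in which consecutive vectors are not orthogonal.

The matrices $w_tw_t^{\mathsf T}$ generate $\mathfrak{gl}_N(\mathbb R)$, by induction. Suppose that $\mathfrak{gl}(E)$ has been generated, where $E$ is the span of the earlier vectors. Write the next vector as $w'+w''$, with $w'\in E$ and $w''\perp E$, both nonzero. Commutators with the projection onto $E$ separate its rank-one matrix into $w'w''^{\mathsf T}$, $w''w'^{\mathsf T}$ and $w'w'^{\mathsf T}+w''w''^{\mathsf T}$. Together with $\mathfrak{gl}(E)$, these generate $\mathfrak{gl}(E+\mathbb Rw'')$.

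The blocks are therefore the sectors $\Lambda^r\mathbb C^N$, $0\le r\le N$. They are inequivalent, because the mean of $Z$ depends on $r$. By (1), $q$ is the sum of the Narayana numbers (2) with $m=N$, which is the stated Catalan number. Finally, $\dim\mathscr A=\sum_r\binom Nr^2=\binom{2N}N$. ∎

## VI. Conclusions

For unitary dynamics with two-outcome projective measurements that can be skipped, we have classified the minimal linear filters that reproduce the record for all initial states. On a prime factor, a saving beyond symmetry requires free fermions, and a saving by more than a logarithmic factor requires two Majorana registers. The worst case is $\dim\mathscr A=2^{q-1}$. It cannot be improved by quantum models that encode the state through a channel and treat the measurement choice as an input.

The proofs use the skipped outcome to separate the measurement from the dynamics. We do not know whether a comparable list exists when the measurement is performed at every step.
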